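# Which Networks Have Time-Invariant Information States? A Classification for Finite Decision Problems with Non-Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic decision problems in which $N$ non-strategic agents with perfect recall each observe part of a finite network of finite-state subsystems. Every subsystem may depend on its own past, and stage utilities may depend on all current states and actions. A polynomial-time procedure assigns to each network structure an *order* $d\in\{0,\dots,N,\infty\}$. If $d$ is finite, beliefs nested $d$ times form a lossless, recursively updated information state with a time-invariant domain, and teams are solved by a dynamic program.

For the converse, we count the labels an agent needs to replace his history with error $\varepsilon$. Error is measured conditionally on each value of the current state. The count is the worst case over times, past strategies and time-varying kernels, under a fixed and sufficiently large bound on the alphabets. It is bounded if $d=0$, polynomial in $1/\varepsilon$ if $d=1$, and a $(d-1)$-fold exponential of a polynomial if $2\le d<\infty$. If $d=\infty$, the number of labels needed at a fixed error grows exponentially with time. The classification extends to delayed observations.

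## I. Introduction

### A. Background and Motivation

A single decision maker can replace a growing history by a belief about the current state [2]. This belief stays in one simplex at all times, which makes dynamic programming over long horizons possible.

With several agents, each must also predict what the others will do. He therefore needs beliefs about their beliefs, and this regress need not stop. Since Witsenhausen [3], much of decentralized stochastic control has consisted of finding information structures in which it does stop.

Tavafoghi, Ouyang and Teneketzis [1] proposed conditions for testing a candidate compression of the agents' information. In [1, Sec. VI-A] they left three questions open. Does every problem have information states with time-invariant domains? For which classes is their existence guaranteed? How can they be constructed?

We answer these questions for finite networks, at the level of the structure: we ask what can be guaranteed from knowing who observes what and what influences what.

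### B. Related Literature

The designer's approach [4] and the common information approach [5] give time-invariant states when private information is bounded. Such states are known for delayed sharing [6], real-time communication [7]–[9], control sharing [10], and nested information [11], [12]; see [13] for longer hierarchies. Our construction iterates two ideas from this literature: conditioning on what a group knows, and separating conditionally independent parts.

The compression conditions of [1] have approximate [14] and strategic [15] counterparts. They verify a proposed state but do not determine whether one exists. Graphs have been used to delete irrelevant observations [16] and to bound the rank of the observable dynamics [17]. The hardness theorem of [18] concerns computation rather than the size of a state.

The closest analogue of our result is in distributed synthesis. There, pipelines have non-elementary complexity [19], and decidability is characterized by the absence of information forks [20]. We are not aware of an earlier published characterization for stochastic information states.

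Our notion of error is a decentralized form of Le Cam's approximate sufficiency [21]; the exact form for teams appears in [22]. Non-compactness of spaces of information structures is known for zero-sum games [23]. Our lower bounds borrow the elicitation of higher-order beliefs by scoring rules [24] and the three-point linearity test [25].

### C. Contribution

We define the order of a structure by peeling a graph. For finite order we construct an information state, its update rule, and a dynamic program. The agents' information need not be nested, and no observation need be common to all of them.

Our main result, Theorem 4, shows that the order determines the growth class of the best compression of any kind, in the worst-case sense of Section III. Finitely many labels suffice without error exactly when $d=0$. Polynomially many labels, the mark of a finite-dimensional state, suffice exactly when $d\le1$. A number of labels independent of time suffices at every accuracy exactly when $d<\infty$. The lower bounds allow arbitrary compressions, which need not be recursive or built from beliefs.

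### D. Organization

Section II gives the model, and Section III defines the size of a compression. Section IV constructs the information state. Section V states the main results, which Section VI discusses. Sections VII and VIII treat delays and the infinite horizon, and Section IX concludes. Proofs are in the Appendix.

### Notation

Subscripts denote time. We write $X^K_{s:t}$ for the states of the subsystems in $K$ at times $s,\dots,t$. The set of finitely supported distributions on $\mathcal X$ is $\Delta(\mathcal X)$, the point mass at $x$ is $\delta_x$, and $|\nu|$ is the total mass of $\nu$. Distances between distributions are in total variation. We set $\exp_0(x)=x$ and $\exp_{k+1}(x)=e^{\exp_k(x)}$.

## II. Model

*1) System dynamics:* There is a set $\mathcal N$ of $N$ agents and a finite ordered set $\mathcal V$ of subsystems. Subsystem $v$ has a finite state space $\mathcal X^v$, a set of parents $\mathrm{pa}(v)\subseteq\mathcal V$ that contains $v$, and a set of controllers $\mathrm{ct}(v)\subseteq\mathcal N$. Using independent noises, its state is drawn as

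$$X^v_t\sim p^v_t\Big(\cdot\ \Big|\ X^{\mathrm{pa}(v)}_{t-1},\ (X^w_t)_{w\in\mathrm{pa}(v),\,w<v},\ A^{\mathrm{ct}(v)}_{t-1}\Big).\tag{1}$$

Arguments with time index $0$ are absent. Plants, sensors and channels are all subsystems.

*2) Information structure:* Agent $i$ observes and remembers a set $I^i\subseteq\mathcal V$, so his history is $H^i_t=X^{I^i}_{1:t}$. The *audience* of $v$ is $\alpha(v)=\{i:v\in I^i\}$.

*3) Strategies and utilities:* Agent $i$ chooses $A^i_t=g^i_t(H^i_t)$ from a finite set $\mathcal A^i_t$, and the profile $g$ is known to all. His past actions are thus functions of his history. Randomized profiles are lotteries over deterministic ones. His utility is $\sum_{t\le T}u^i_t(X_t,A_t)$. In a *team*, $u^i_t=u_t$ for all $i$.

The *structure* $G$ consists of the sets $\mathrm{pa}(v)$, $\mathrm{ct}(v)$ and $I^i$. A *model on $G$* adds alphabets, kernels and utilities.

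**Special Cases:**

*1) Real-time coding.* An encoder sees a source and drives a channel. A decoder sees the channel output. With feedback, the encoder sees it too.

*2) Multi-terminal communication.* Two encoders see independent sources and drive separate channels. Each gets feedback from his own channel, and a receiver sees both outputs.

*3) Partially nested networks.* Agents and subsystems are indexed by one partially ordered set. Agent $i$ controls subsystem $i$, and $\mathrm{pa}(i)=I^i=\{j:j\preceq i\}$.

*4) One hidden plant.* One subsystem is observed by nobody and is a parent of all the others, which are sensors with nonempty audiences. The model of [1] has this form.

## III. Strategies and Compression

A time-invariant domain is an empty requirement by itself, since any finite history can be encoded in one real number. What distinguishes a useful state is that it can be reduced to a bounded number of labels, whatever the time, at a small loss. We measure this directly.

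**Definition 1 ($\varepsilon$-sufficient compression).** Fix a model, a time $t$ and strategies $g_{1:t-1}$. Labels $S^i=\zeta^i(H^i_t)$ are *$\varepsilon$-sufficient* if there are maps $\rho^i$ and a public random variable $\omega$, independent of the system, such that the regenerated histories $\tilde H^i=\rho^i(S^i,\omega)$ satisfy

$$d_{TV}\Big(\mathbb P\{\tilde H^{1:N}\in\cdot\mid X_t=x\},\ \mathbb P\{H^{1:N}_t\in\cdot\mid X_t=x\}\Big)\le\varepsilon\tag{2}$$

for every $x$ of positive probability.

If (2) holds, the agents can erase their histories, regenerate them, and continue with any strategies. The law of $(X_{t:T},A_{t:T})$ given $X_t$ then changes by at most $\varepsilon$.

Conversely, suppose the labels are not $\varepsilon$-sufficient. The minimax theorem gives a distribution $\pi$ on states and tests $\tau_x\in[0,1]$ on which every regeneration scores more than $\varepsilon$ below the true histories. Let the agents report histories at time $t$, with utility $\pi(x)\tau_x(a)/\mathbb P\{X_t=x\}$. The expected range of this utility is at most one, and the labels lose more than $\varepsilon$.

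**Definition 2 (Size of a structure).** Fix $G$ and an integer $q$. Consider all models on $G$ whose state spaces, and whose action sets before time $t$, have at most $q$ elements. Let $n_t(\varepsilon)$ be the least $n$ such that every such model and every $g_{1:t-1}$ admit $\varepsilon$-sufficient labels with at most $n$ values per agent. Put $n(\varepsilon)=\sup_t n_t(\varepsilon)$.

## IV. Sufficient Information

### A. The Order of a Structure

The *family* of $v$ contains everything that can enter its kernel, directly or through an action:

$$F_v=\mathrm{pa}(v)\cup\bigcup_{i\in\mathrm{ct}(v)}I^i.$$

The *interaction graph* $M$ joins two subsystems if some family contains both. For $K\subseteq\mathcal V$, let

$$\alpha(K)=\bigcup_{v\in K}\alpha(v),\qquad \mathrm{top}(K)=\{v\in K:\alpha(v)=\alpha(K)\}.$$

Thus $\mathrm{top}(K)$ is the part of $K$ seen by everyone who sees any of $K$.

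**Definition 3 (Order).** The connected components of $M$ are the root *blocks*. The children of a block $K$ are the components of $K\setminus\mathrm{top}(K)$ in $M$. If some block has an empty top, the order of $G$ is $d=\infty$. Otherwise the blocks form a forest, and $d$ is the largest number of edges from a root to a leaf.

This procedure takes polynomial time. When it succeeds, audiences decrease strictly along each branch, so $d\le N$. Failure has a simple certificate.

**Lemma 1.** *The order is infinite if and only if there is a* crossing path: *a path $v_0,\dots,v_r$ in $M$, $r\ge1$, and agents $i,j$ such that, on this path, $i$ observes exactly $v_0$ and $j$ observes exactly $v_r$.*

### B. Nested Beliefs

Assume $d<\infty$. The tops of the blocks partition $\mathcal V$. Let $\mathrm{up}(K)$ be the union of the tops of the proper ancestors of $K$. Write $H^K_t$ and $H^{\uparrow K}_t$ for the trajectories of $\mathrm{top}(K)$ and $\mathrm{up}(K)$ up to time $t$. Every agent in $\alpha(K)$ knows both.

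Starting from the leaves, define

$$\xi^K_t=\Big(X^{\mathrm{top}(K)}_t,\ (\beta^{K'}_t)_{K'\text{ child of }K}\Big),\qquad \beta^K_t=\mathbb P^{g_{1:t-1}}\big\{\xi^K_t\in\cdot\ \big|\ H^{\uparrow K}_t\big\}.\tag{3}$$

On null histories, define these arbitrarily. The variable $\xi^K_t$ lies in the time-invariant set

$$\Xi^K=\mathcal X^{\mathrm{top}(K)}\times\prod_{K'\text{ child of }K}\Delta(\Xi^{K'}).$$

Agent $i$'s information state is

$$L^i_t=(\xi^K_t)_{K:\ i\in\alpha(K)}.$$

It is a function of $H^i_t$ and contains at most $d$ nested applications of $\Delta$. A profile is *belief-based* if $A^i_t=\sigma^i_t(L^i_t)$ for all $i$ and $t$.

### C. Update Rule

By induction, every neighbour of a block $K$ outside $K$ lies in $\mathrm{up}(K)$. Assign each $v$ to the deepest block $K$ whose top meets $F_v$. Since $F_v$ is a clique,

$$F_v\subseteq\mathrm{top}(K)\cup\mathrm{up}(K).\tag{4}$$

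Fix a belief-based rule $\sigma_t$. For a block $K$, let $e$ list the pairs $(\xi^{K''}_t,X^{\mathrm{top}(K'')}_{t+1})$ over its proper ancestors $K''$. Then $\beta^K_t$ is a coordinate of $e$, or a constant if $K$ is a root.

Let $w^K(e,\xi,y)$ be the product of the kernels $p^v_{t+1}$ assigned to $K$, evaluated at $\xi^K_t=\xi$ and $X^{\mathrm{top}(K)}_{t+1}=y$. By (4), these arguments determine every state and action in the product. Starting from the leaves, define

$$\Phi^K(e,\xi,y)=\Big(y,\ \Big(\tfrac{\nu^{K'}(e,\xi,y)}{|\nu^{K'}(e,\xi,y)|}\Big)_{K'}\Big),\tag{5}$$

$$\nu^K(e)=\sum_{\xi,y}\beta^K_t(\xi)\,w^K(e,\xi,y)\prod_{K'}|\nu^{K'}(e,\xi,y)|\ \delta_{\Phi^K(e,\xi,y)}.\tag{6}$$

Here $K'$ ranges over the children of $K$, and terms of zero weight are omitted.

### D. Special Cases

*1) Real-time coding.* With feedback, the channel output is peeled first and the source remains. The order is $1$, and (3) gives the belief used in [7]. If the encoder sees the source only through a sensor, the order is $2$. Without feedback, the source and the output form a crossing path.

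*2) Multi-terminal communication.* There are two trees of height $1$, although nothing is common to all three agents. If the encoders instead share one multiple-access channel, their sources become adjacent and the order is infinite, even with feedback.

Sources that are independent only given a hidden constant $U$, as in [9], are also covered. Give each source its own hidden, independent, uniform copy $U^1,U^2$. Multiply the utility by $|\mathcal U|^2\,p_U(U^1)\mathbf 1\{U^1=U^2\}$, where $p_U$ is the law of $U$. Expected utilities are unchanged, and the order is $2$.

*3) Partially nested networks.* The order is finite exactly when every set $\{j:j\preceq i\}$ is a chain. In that case the poset is itself the forest. Otherwise two incomparable predecessors form a crossing path. Hence the finite-dimensional solutions of linear-quadratic problems on arbitrary posets [26] do not follow from the information structure alone.

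Case 4 is treated in Corollary 1.

## V. Main Results

We first show that finite order gives all the usual properties of an information state.

**Theorem 1 (Recursion).** *Let $d<\infty$, and let the belief-based rule $\sigma_t$ be used at time $t$. Then, almost surely,*

$$\xi^K_{t+1}=\Phi^K\big(e,\xi^K_t,X^{\mathrm{top}(K)}_{t+1}\big),\qquad\beta^K_{t+1}=\nu^K(e)/|\nu^K(e)|.$$

*In particular, $L^i_{t+1}$ is a function of $L^i_t$ and $X^{I^i}_{t+1}$.*

**Theorem 2 (No loss of generality).** *Let $d<\infty$. For every profile there is a public lottery over belief-based profiles that gives $(X_t,A_t)$ the same law at each $t\le T$. Every team therefore has an optimal deterministic belief-based profile.*

Let $\mu_t=(\beta^K_t)_{K\text{ root}}$. This deterministic quantity specifies the joint law of all the $\xi^K_t$: draw each root from $\mu_t$, and then draw each child from the distribution stored in its parent (Lemma 2 in the Appendix). Write $\Psi_t(\mu,\sigma)$ for the update (6) at the roots.

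**Theorem 3 (Sequential decomposition).** *Let $d<\infty$. The optimal value of a team is $V_1(\mu_1)$, where $V_{T+1}=0$ and*

$$V_t(\mu)=\max_\sigma\Big\{\mathbb E_\mu\,u_t\big(X_t,\sigma(L_t)\big)+V_{t+1}\big(\Psi_t(\mu,\sigma)\big)\Big\}.\tag{7}$$

*Following the maximizers from $\mu_1$ gives an optimal profile.*

The next theorem shows that no other compression has a lower growth class.

**Theorem 4 (Classification).** *Let $G$ have order $d$, and let $q$ be sufficiently large, depending only on $G$.*

*(i) If $d=0$, then $n(0)\le q^{|\mathcal V|}$.*

*(ii) If $1\le d<\infty$, there is $C=C(G,q)$ such that, for all sufficiently small $\varepsilon>0$,*

$$\exp_{d-1}(\varepsilon^{-1/3})\ \le\ n(\varepsilon)\ \le\ \exp_{d-1}(\varepsilon^{-C}).$$

*The upper bound is achieved by labels that are functions of $L^i_t$.*

*(iii) If $d=\infty$, then $n_t(1/24)\ge 4^{t-1}/2$ for all $t\ge2$. One model with time-invariant kernels and strategies witnesses this for all $t$.*

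For the model of [1], the lower bounds hold under weaker requirements.

**Corollary 1.** *With one hidden plant, the order is finite if and only if the audiences of the sensors form a chain under inclusion. It then equals the number of distinct sensor audiences. The lower bounds of Theorem 4 hold even if the sensors are memoryless and (2) is required only on average over $X_t$.*

## VI. Discussion

### A. Constructive Algorithm

The procedure of Section IV-A has two outcomes. If it succeeds, it supplies the state (3), the update (5)–(6), and the program (7). If it fails, a crossing path certifies that, in some model, an agent must keep a number of bits linear in time.

### B. Comparison with Other Approaches

The common information approach corresponds to removing the top of a root seen by all agents. Definition 3 repeats this step within each remaining component, for the smaller group that observes that component. The designer's approach appears at the roots, through $\mu_t$. Theorem 4 shows that this combination reaches every structure with $n(\varepsilon)<\infty$ for all $\varepsilon>0$.

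Conditions (iii) and (iv) of [1, Def. 2] examine one agent's predictions at a time. We instead regenerate all histories jointly, and our proofs do not use the results of [1].

### C. Scope of the Converse

Theorem 4 concerns guarantees that hold for all kernels and utilities on a structure. A particular model may admit a much smaller state. Three features of the lower bounds matter.

First, they use each subsystem's memory, and they may condition on a rare value of $X_t$. The conditioning is appropriate for structural results, which must cover utilities that weight rare states heavily. Corollary 1 removes both features for one hidden plant. We do not classify general networks under average error.

Second, the lower bound in (ii) uses time-varying kernels that depend on $\varepsilon$.

Third, the decision problem that exposes the loss may have large action sets at time $t$. A compression designed for one fixed utility is not covered.

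## VII. Generalization

We now allow delays and finite windows. At time $t$, agent $i$ knows $X^v_{t-\ell}$ for the lags $\ell$ in a finite or cofinite set $\Lambda^{i,v}\subseteq\{0,1,\dots\}$.

Let $I^i$ contain the subsystems with cofinite lag sets, and let $J^i$ contain those with nonempty lag sets. Define audiences using $I^i$, and define families by $F_v=\mathrm{pa}(v)\cup\bigcup_{i\in\mathrm{ct}(v)}J^i$. The order is defined as before.

Choose $D\ge1$ such that, for $\ell\ge D$, we have $\ell\in\Lambda^{i,v}$ exactly when $v\in I^i$. Agent $i$'s information consists of $X^{I^i}_{1:t-D}$ and a window $W^i_t$ of entries with lag less than $D$.

**Theorem 5.** *(a) If $d<\infty$, every team has an optimal profile in which $A^i_t$ depends only on $W^i_t$ and, for $t>D$, on a recursively updated state $L^i_{t-D}$ of order at most $d$. Its domain is time-invariant if the action sets are. The upper bound in Theorem 4(ii) holds, and $n(0)<\infty$ if $d=0$.*

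*(b) Suppose every nonempty lag set has the form $\{\ell_0,\ell_0+1,\dots\}$. For large $q$, the lower bound in Theorem 4(ii) holds. If $d=\infty$, then $n_t(1/24)\ge2^{ct}$ for some $c>0$ and all large $t$.*

Delayed sharing [6] has order $1$. So does real-time coding without feedback when the receiver has finite memory [8]; that memory is a subsystem seen only at lag zero.

## VIII. Extension to Infinite Horizon

Return to the model of Section II. Let the transition kernels, action sets and team utility $u$ be time-invariant, with discount factor $\lambda\in(0,1)$. Then $\Psi_t=\Psi$.

**Theorem 6.** *If $d<\infty$, the equation*

$$V(\mu)=\max_\sigma\big\{\mathbb E_\mu\,u(X,\sigma(L))+\lambda V(\Psi(\mu,\sigma))\big\}$$

*has a unique bounded solution. The optimal discounted value is $V(\mu_1)$, and using a maximizer for $\mu_t$ at each time is optimal.*

## IX. Conclusion

For finite networks with memory in every subsystem, the order decides whether histories can be compressed uniformly in time in the sense of Definition 1. It also gives the depth of a sufficient hierarchy of beliefs and the growth class of the best compression. It remains open to classify general networks with memoryless components, restricted utilities, or average error.

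## References

[1] H. Tavafoghi, Y. Ouyang, D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information – Part I: Non-strategic agents," arXiv preprint, December 2018.

[2] P. R. Kumar, P. Varaiya, *Stochastic Systems: Estimation, Identification and Adaptive Control*, Prentice-Hall, 1986.

[3] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proc. IEEE*, 1971.

[4] H. S. Witsenhausen, "A standard form for sequential stochastic control," *Math. Systems Theory*, 1973.

[5] A. Nayyar, A. Mahajan, D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, 2013.

[6] A. Nayyar, A. Mahajan, D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Autom. Control*, 2011.

[7] J. Walrand, P. Varaiya, "Optimal causal coding-decoding problems," *IEEE Trans. Inf. Theory*, 1983.

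[8] D. Teneketzis, "On the structure of optimal real-time encoders and decoders in noisy communication," *IEEE Trans. Inf. Theory*, 2006.

[9] A. Nayyar, D. Teneketzis, "On the structure of real-time encoding and decoding functions in a multiterminal communication system," *IEEE Trans. Inf. Theory*, 2011.

[10] A. Mahajan, "Optimal decentralized control of coupled subsystems with control sharing," *IEEE Trans. Autom. Control*, 2013.

[11] A. Dave, N. Venkatesh, A. A. Malikopoulos, "Decentralized control of two agents with nested accessible information," arXiv:2109.11648.

[12] Y. Xie, J. Dibangoye, O. Buffet, "Optimally solving two-agent decentralized POMDPs under one-sided information sharing," *ICML*, 2020.

[13] J. Peralez, A. Delage, O. Buffet, J. Dibangoye, "Solving hierarchical information-sharing Dec-POMDPs: An extensive-form game approach," *ICML*, 2024.

[14] H. Kao, V. Subramanian, "Common information based approximate state representations in multi-agent reinforcement learning," arXiv:2110.12603.

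[15] D. Tang, V. Subramanian, D. Teneketzis, "Information compression in dynamic games," arXiv:2407.12318.

[16] A. Mahajan, S. Tatikonda, "An algorithmic approach to identify irrelevant information in sequential teams," *Automatica*, 2015.

[17] A. Altabaa, Z. Yang, "On the role of information structure in reinforcement learning for partially-observable sequential teams and games," arXiv:2403.00993.

[18] D. S. Bernstein, R. Givan, N. Immerman, S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, 2002.

[19] A. Pnueli, R. Rosner, "Distributed reactive systems are hard to synthesize," *FOCS*, 1990.

[20] B. Finkbeiner, S. Schewe, "Uniform distributed synthesis," *LICS*, 2005.

[21] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, 1964.

[22] E. Lehrer, D. Rosenberg, E. Shmaya, "Signaling and mediation in games with common interests," *Games Econ. Behav.*, 2010.

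[23] F. Gensbittel, M. Pęski, J. Renault, "Value-based distance between information structures," *Theoretical Economics*, 2022.

[24] E. Dekel, D. Fudenberg, S. Morris, "Topologies on types," *Theoretical Economics*, 2006.

[25] M. Blum, M. Luby, R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[26] P. Shah, P. Parrilo, "$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback," *IEEE Trans. Autom. Control*, 2013.

## Appendix

**Proof of Lemma 1.** Suppose $d<\infty$. Given a path, take the deepest block containing it. The path meets the top of that block, since otherwise it would lie in a child. So one of its vertices is observed by every agent who observes any of them. The path is therefore not crossing.

Suppose a block $K$ has an empty top. Then $K$ contains two vertices with distinct maximal audiences. Along a path in $K$ between them, the audiences have no greatest element.

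Take a shortest path $v_0,\dots,v_r$ with this property. Its subpaths $v_0,\dots,v_{r-1}$ and $v_1,\dots,v_r$ have greatest audiences $S$ and $S'$, which must be incomparable. Any $i\in S\setminus S'$ and $j\in S'\setminus S$ make the path crossing. ∎

The positive results rest on the following lemma. We omit the time index where it is fixed.

**Lemma 2.** *Let $d<\infty$. For every profile and every time:*

*(a) the law of the trajectories is $\prod_K\mathbb P\{h^K\mid h^{\uparrow K}\}$;*

*(b) the law of $(\xi^K)_K$ is $\prod_K\beta^K(\xi^K)$, where $\beta^K$ is read from the parent's value, or from $\mu_t$ at a root;*

*(c) the states $L^i_t$ are $0$-sufficient.*

*Proof.* (a) Substitute the strategies into (1). Let $f^K_t$ be the product, over times up to $t$, of the kernels assigned to $K$. By (4) it depends only on $(h^K,h^{\uparrow K})$, and the law of the trajectories is $\prod_Kf^K_t$. Starting from the leaves, put

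$$Z^K_t(h^{\uparrow K})=\sum_{h^K}f^K_t\prod_{K'\text{ child of }K}Z^{K'}_t.$$

Where $Z^K_t>0$, the ratio $f^K_t\prod_{K'}Z^{K'}_t/Z^K_t$ is a probability distribution in $h^K$. Drawing from these distributions from the roots downward never reaches a zero denominator. Their product telescopes to $\prod_Kf^K_t$, because the root normalizers have product one. They are therefore the conditional laws in (a).

(b) Sum (a) over the trajectories with prescribed values of all the $\xi^K$, leaves first. The sum over $h^K$ gives $\beta^K(\xi^K)$. On the trajectories that remain, $\beta^K$ is the prescribed coordinate of the parent's value, so this factor comes out of the remaining sums.

(c) Let $\omega$ be a table of independent samples. For each $(K,h^{\uparrow K},\xi)$, it holds a sample of $H^K$ conditioned on $H^{\uparrow K}=h^{\uparrow K}$ and $\xi^K=\xi$. Entries for null events are arbitrary.

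From the roots downward, let $\tilde H^K$ be the entry for $(K,\tilde H^{\uparrow K},\xi^K)$, using the true $\xi^K$. Agent $i$ can do this for all his blocks, since they include their own ancestors.

Inductively, the regenerated trajectories yield the true value of $\xi$ at the parent of $K$. Hence they induce the true $\beta^K$, and no entry for a null event is used. By (b), the joint probability of $(\xi,\tilde h)$ is

$$\prod_K\beta^K(\xi^K)\,\mathbb P\{\tilde h^K\mid\tilde h^{\uparrow K},\xi^K\}=\prod_K\mathbb P\{\tilde h^K,\xi^K\mid\tilde h^{\uparrow K}\}.$$

By (a), this is the law of $(\xi,H)$. Since $X_t$ is a function of $\xi$, (2) holds with $\varepsilon=0$. ∎

**Proof of Theorem 1.** We use induction from the leaves, with the following additional claim. If $h^{\uparrow K}_t$ has positive probability, then $Z^K_{t+1}=Z^K_t\,|\nu^K(e)|$ for every one-step extension of it.

We have $f^K_{t+1}=f^K_tw^K$. If $\mathbb P\{h^K_t\mid h^{\uparrow K}_t\}>0$, the claim for the children gives

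$$f^K_{t+1}\prod_{K'}Z^{K'}_{t+1}=Z^K_t\ \mathbb P\{h^K_t\mid h^{\uparrow K}_t\}\ w^K(e,\xi^K_t,y)\prod_{K'}|\nu^{K'}(e,\xi^K_t,y)|.\tag{8}$$

Otherwise $f^K_t\prod_{K'}Z^{K'}_t=0$, and the left side vanishes as well. Summing over $(h^K_t,y)$ and grouping by $\xi^K_t$ proves the claim for $K$.

Now let the extended trajectory of $\mathrm{up}(K)$ have positive probability. On each term of (8) with positive weight, the induction hypothesis gives $\xi^K_{t+1}=\Phi^K(e,\xi^K_t,y)$. Dividing (8) by $Z^K_{t+1}$ gives the conditional law of $H^K_{t+1}$. Its image under $\Phi^K$ is $\nu^K(e)/|\nu^K(e)|$. ∎

**Proof of Theorem 2.** It suffices to treat a deterministic profile $g$. Suppose it is belief-based before time $t$, and take the table $\omega$ of Lemma 2(c) at time $t$.

Let $g^\omega$ agree with $g$ before $t$. From $t$ on, let it apply $g$ with $H^i_t$ replaced by $\rho^i(L^i_t,\omega)$, keeping later observations unchanged. The state $L^i_t$ depends only on the strategies before $t$, so $g^\omega$ is belief-based through time $t$.

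The pairs $(X_t,\tilde H^{1:N})$ and $(X_t,H^{1:N}_t)$ have the same law. By (1), averaging over $\omega$ therefore preserves the law of $(X_{t:T},A_{t:T})$. Earlier stages are unchanged. Repeating this for $t=1,\dots,T$ gives a finite lottery over belief-based profiles. In a team, some profile in the lottery does at least as well as the average. ∎

**Proof of Theorem 3.** By Theorem 2 we may restrict to belief-based profiles. By Lemma 2(b), the expected utility at $t$ is determined by $(\mu_t,\sigma_t)$. By Theorem 1, $\mu_{t+1}=\Psi_t(\mu_t,\sigma_t)$.

The update is defined for every $\mu$. Indeed, expanding (6) shows that $|\nu^K|$ at a root is the total probability of one step of (1) in that component, which is one. Only the restriction of $\sigma_t$ to a finite support matters. Thus (7) is the dynamic program of a deterministic control problem with finitely many choices at each state. ∎

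**Proof of Theorem 4, upper bounds.** If $d=0$, then $L^i_t=X^{I^i}_t$, and (i) follows from Lemma 2(c).

Let $1\le d<\infty$. Fix $t$, let $\Theta$ be the support of $X_t$, and put

$$\eta=\varepsilon/|\mathcal V|,\qquad\gamma=\eta/(1+q^{|\mathcal V|}).$$

Conditioning on $X_t=\theta$ multiplies each factor in Lemma 2(b) by an indicator of $\xi^K$. Normalize from the leaves, as in Lemma 2(a). This shows that, given $X_t=\theta$, the $\xi^K$ are generated downward by kernels $Q^K_\theta(\cdot\mid p)$, where $p$ is the parent's value and is absent at a root.

All variables range over their finite supports. Complete the kernels arbitrarily on null events, except that at a leaf $Q^K_\theta$ is always the point mass at $\theta^K$. Put $\bar Q^K=\sum_\theta Q^K_\theta$.

*Labels.* At a leaf, the label is $\xi^K$. At any other block, the label $\ell^K(\xi,p)$ records two items:

1. the ratios $Q^K_\theta(\xi\mid p)/\bar Q^K(\xi\mid p)$ for $\theta\in\Theta$, rounded down to multiples of $\gamma$, with $0/0=0$;
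2. for every $\theta$ and every non-leaf child $K'$, the law of $\ell^{K'}(\xi',\xi)$ under $\xi'\sim Q^{K'}_\theta(\cdot\mid\xi)$, with entries rounded down to multiples of $\gamma/n_{K'}$.

Here $n_{K'}$ is the number of possible labels of $K'$. Thus

$$n_K\le(1+1/\gamma)^{|\Theta|}\prod_{K'\text{ non-leaf child}}(1+n_{K'}/\gamma)^{|\Theta|n_{K'}}.$$

A block of height one has polynomially many labels, and each further level adds one exponential. Agent $i$ keeps the labels of his at most $|\mathcal V|$ blocks, which are functions of $L^i_t$. This gives the stated count.

*Regeneration.* Proceed downward using a public table. Given the regenerated parent value $\tilde p$ and the true label $\ell$, draw $\tilde\xi$ from $\bar Q^K(\cdot\mid\tilde p)$ conditioned on $\ell^K(\cdot,\tilde p)=\ell$. If that event is null, choose arbitrarily. At a leaf, set $\tilde\xi=\ell$.

*Error.* Fix $\theta$. Call $(p,\tilde p)$ *close for $K$* if the two laws of the label of $K$ that they induce under $Q^K_\theta$ are within $\gamma$. Let $m_K$ be the number of blocks in the subtree of $K$. We claim that, for a close pair, the regenerated subtree is within $m_K\eta$ of a subtree generated from $\tilde p$ by the kernels $Q_\theta$.

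At a leaf there is no error. At any other block, replacing the true label law by the one induced by $\tilde p$ costs at most $\gamma$. After this replacement, the probability of $\tilde\xi$ is $\bar Q^K(\tilde\xi\mid\tilde p)$ times a weighted average of $Q^K_\theta/\bar Q^K$ over its label class. By item 1, this differs from $Q^K_\theta(\tilde\xi\mid\tilde p)$ by at most $\gamma\bar Q^K(\tilde\xi\mid\tilde p)$. These differences sum to at most $\gamma|\Theta|$.

Consequently $(\ell,\tilde\xi)$ is within $\eta$ of $(\ell^K(\hat\xi,\tilde p),\hat\xi)$, where $\hat\xi\sim Q^K_\theta(\cdot\mid\tilde p)$. Whenever $\ell^K(\tilde\xi,\tilde p)=\ell$, item 2 makes $(\xi,\tilde\xi)$ close for every non-leaf child; for leaf children this is automatic. The children's subtrees are independent given $(\xi,\tilde\xi)$. Adding their errors proves the claim.

Closeness is automatic at the roots, so the total error is at most $|\mathcal V|\eta=\varepsilon$. Applying the regeneration of Lemma 2(c) to $\tilde\xi$ cannot increase it. ∎

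The lower bounds use a device that lets any edge of $M$ enforce a constraint, whatever the directions of influence behind it.

**Lemma 3.** *Let $(Y^v_s)_{s\ge1}$, $v\in\mathcal V$, be independent finite Markov chains. For each edge $vw$ of $M$, fix a constraint on $(Y^v_s,Y^w_s)$. There are a model on $G$ and strategies with $X^v_s=(Y^v_s,E^v_s)$, $E^v_s\in\{0,1\}$, such that*

$$\mathcal E:=\{E^v_t=1\text{ for all }v\}=\{\text{all constraints hold at all times }s<t\}.$$

*On $\mathcal E$, all flags $E^v_s$ with $s\le t$ equal one. If the chains are time-invariant, so are the model and the strategies.*

*Proof.* Let every agent's action be his current observation. Then the kernel of $u$ at time $s+1$ has access to $X^{F_u}_s$. Assign each edge to a subsystem $u$ whose family contains it. Start $E^u$ at one, and set it permanently to zero one step after an assigned constraint fails. ∎

The event $\mathcal E$ is determined by $X_t$. By (2), conditionally on any event of positive probability determined by $X_t$, the laws of $(X_t,\tilde H^{1:N})$ and $(X_t,H^{1:N}_t)$ are within $\varepsilon$.

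**Proof of Theorem 4(ii), lower bound.** Choose a branch $K_0\supset\dots\supset K_d$. The *level* of $v\in K_0$ is the largest $k$ with $v\in K_k$. For each $k<d$, choose an agent $i_k\in\alpha(K_k)\setminus\alpha(K_{k+1})$. He observes a subsystem of level $k$ and none of higher level.

*Step 1: set systems.* Put $m=\lfloor(2\cdot8^{d-1}\varepsilon)^{-1/2}\rfloor$ and $\mathcal R_{d-1}=\{1,\dots,m\}$. For $k=d-2,\dots,0$, define a family $\mathcal R_k$ of subsets of $\mathcal R_{k+1}$ as follows.

Form $a=\lfloor|\mathcal R_{k+1}|/2\rfloor$ disjoint pairs. Greedy packing and Hoeffding's inequality give a binary code of length $a$, distance at least $a/4$, and size at least $e^{a/8}$. Each codeword selects one element from every pair, and these selections form $\mathcal R_k$. They have equal size, and

$$|r\setminus r'|\ge|r|/4\qquad\text{for distinct }r,r'\in\mathcal R_k.\tag{9}$$

For small $\varepsilon$ we have $|\mathcal R_k|\ge\exp(|\mathcal R_{k+1}|/17)$. Since $m$ has order $\varepsilon^{-1/2}$, it follows that $|\mathcal R_0|\ge2\exp_{d-1}(\varepsilon^{-1/3})$.

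*Step 2: the model.* A *full sequence* $(r_0,\dots,r_d)$ has $r_0\in\mathcal R_0$, $r_{k+1}\in r_k$ for $k\le d-2$, and $r_d\in\{1,\dots,m\}$. List the full sequences lexicographically, and choose $t$ so that they correspond to the times $1,\dots,t-1$. Each prefix then occupies an interval of times.

A subsystem of level $k$ draws a uniform prefix $(r_0,\dots,r_k)$. Its state consists of $k+1$ markers. Marker $j$ says whether the present time is before, inside, or after the interval of $(r_0,\dots,r_j)$. The trajectory of the markers determines the prefix. A subsystem of level $d$ also holds a bit, initially zero, which is set permanently to $\mathbf 1\{r_d\le r_{d-1}\}$ when all its markers read "inside".

This is a Markov chain with at most $2\cdot3^{d+1}$ states. To see this, consider the first marker that does not read "inside". If it reads "before", the time and the state determine the past. If it reads "after", they determine the future. If there is no such marker, they determine both.

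Keep the chains outside $K_0$ constant. On each edge in $K_0$, require the markers present at both ends to agree. Apply Lemma 3 and condition on $\mathcal E$.

Each $K_k$ is connected, so the surviving configurations correspond exactly to the full sequences, and they are equally likely. Call the resulting random sequence $(R_0,\dots,R_d)$. Agent $i_k$'s history is equivalent to $(R_0,\dots,R_k)$. The state $X_t$ contains $B=\mathbf 1\{R_d\le R_{d-1}\}$.

*Step 3: the regenerated values are correct.* Take $\varepsilon$-sufficient labels. Read $\tilde R_k\in\mathcal R_k$ from agent $i_k$'s regenerated history, using a default value if that history is invalid. It is a function of $(R_0,\dots,R_k,\omega)$. Put $e_k=\mathbb P\{\tilde R_k\ne R_k\}$.

Since $\mathbb E[B\mid R_0,\dots,R_{d-1},\omega]=R_{d-1}/m$,

$$\frac{\mathbb E(\tilde R_{d-1}-R_{d-1})^2}{m^2}=\mathbb E\Big(B-\frac{\tilde R_{d-1}}m\Big)^2-\mathbb E\Big(B-\frac{R_{d-1}}m\Big)^2\le\varepsilon.$$

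Hence $e_{d-1}\le m^2\varepsilon$.

For $k\le d-2$, true histories satisfy $R_{k+1}\in R_k$. So $\tilde R_{k+1}\in\tilde R_k$ with probability at least $1-\varepsilon$, and

$$\mathbb P\{R_{k+1}\notin\tilde R_k\}\le\varepsilon+e_{k+1}.$$

Given $(R_0,\dots,R_k,\omega)$, the element $R_{k+1}$ is uniform on $R_k$. By (9), the left side is at least $e_k/4$. Thus $e_k\le4(\varepsilon+e_{k+1})$, which gives $e_0\le8^{d-1}m^2\varepsilon\le1/2$.

An agent with $n$ labels can recover the uniform variable $R_0$ with probability at most $n/|\mathcal R_0|$. Agent $i_0$ therefore needs at least $|\mathcal R_0|/2$ labels. ∎

**Proof of Theorem 4(iii).** Take a crossing path $v_0,\dots,v_r$ with agents $i$ and $j$. For a string $x=(x(1),\dots,x(t-1))$ over $\mathbb F_2^2$, let

$$\varphi(x)=\sum_sx(s)_1\,x(s)_2\in\mathbb F_2.$$

For $x\ne x'$, the function $z\mapsto\varphi(z+x)+\varphi(z+x')$ is affine and nonconstant. Therefore

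$$\varphi(z+x)=\varphi(z+x')\quad\text{for exactly half of all }z.\tag{10}$$

*The model.* At every time, each of $v_0,\dots,v_{r-1}$ draws a uniform triple in $(\mathbb F_2^2)^3$ with sum zero. Subsystem $v_r$ holds a constant uniform index $c\in\{0,1,2\}$ and draws a uniform symbol of $\mathbb F_2^2$ at every time. It also holds the running value of $\varphi$ on its earlier symbols. All other chains are constant.

Require consecutive triples on the path to agree. On the last edge, require the symbol of $v_r$ to equal entry $c$ of the triple. Lemma 3 gives a time-invariant model with at most $48$ states per subsystem.

Condition on $\mathcal E$ and on the event that the symbols drawn at time $t$ are zero. The common triple of strings $(x_0,x_1,x_2)$ is then uniform subject to $x_0+x_1+x_2=0$. The index $c$ is uniform and independent of it. Agent $i$'s history is a function of the triple, and agent $j$'s history is a function of $(c,x_c)$. The state $X_t$ contains $c$ and $\varphi(x_c)$.

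*The bound.* Take $(1/24)$-sufficient labels. Read a zero-sum triple $(\tilde x_0,\tilde x_1,\tilde x_2)$ from agent $i$'s regenerated history, and a string $\tilde x$ from agent $j$'s. Consider the test

$$\tilde x=\tilde x_c\quad\text{and}\quad\varphi(\tilde x)=\varphi(x_c).$$

True histories always pass it, so regenerated histories pass with probability at least $23/24$. Fix a value of $\omega$ for which this holds, and write $\tilde x=f_c(x_c)$.

Agent $i$'s triple does not depend on $c$. Hence, with probability at least $7/8$ over the true triple, the test passes for all three values of $c$. On that event $f_0(x_0)+f_1(x_1)=f_2(x_2)$, and so

$$\varphi\big(f_0(x_0)+f_1(x_1)\big)=\varphi(x_0+x_1).\tag{11}$$

Call $x_1$ *good* if (11) fails for less than a quarter of all $x_0$. By Markov's inequality, at least half of the strings are good. If two distinct good strings had the same image under $f_1$, then (11) would contradict (10).

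Thus $f_1$ takes at least $4^{t-1}/2$ values. Each is a function of agent $j$'s label, which proves the bound. ∎

**Proof of Corollary 1.** The plant is adjacent to every sensor, so every set containing it is connected. Each peeling step removes the sensors with the greatest remaining audience, if there is one. This proves the statements about the order.

For (ii), let the plant run the level-$d$ chain above. Let each sensor of level $k$ display the plant's first $k+1$ markers from the preceding time.

For (iii), choose two sensors with incomparable audiences. Let the plant draw the triples and hold $c$ and the running value of $\varphi(x_c)$. One sensor displays the preceding triple. The other displays $c$ and entry $c$ of that triple. The remaining sensors are constant.

In both cases the sensors are memoryless, and the required joint law holds without conditioning. The preceding proofs then use only the distance between the joint laws of $(X_t,\tilde H^{1:N})$ and $(X_t,H^{1:N}_t)$. This is the average of the distances in (2). ∎

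**Proof of Theorem 5.** (a) A *plan* for time $t$ is a map from the window $W^i_t$ to an action. A strategy amounts to choosing, at each time $s$, the plan for time $s+D$ as a function of $X^{I^i}_{1:s}$. The first $D$ plans are constants. Fix them; there are finitely many choices.

We build a structure $G'$ without delays whose actions are plans. Let each subsystem store its last $D$ states. For each $u$ with $\mathrm{ct}(u)\ne\emptyset$, add a buffer $b_u$. At time $s$ it stores the plans of the agents in $\mathrm{ct}(u)$ for the times $s,\dots,s+D-1$. These agents control the buffer, whose only parent is itself. Subsystem $u$ now has parents $F_u\cup\{b_u\}$ and no controllers; its kernel evaluates the stored plans.

By (4), the audiences in $F_u$ form a chain. Let $v_u\in F_u$ have the smallest one, and give $b_u$ that audience. Its members recall all of $F_u$, so they can compute the stored plans from the known strategies. Observing the buffers therefore adds no information.

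Map each $b_u$ to $v_u$, and fix the original subsystems. This map preserves audiences and sends every new family into an old one. Moreover, $b_u$ is adjacent to $v_u$, and all old edges remain. The blocks of $G'$ are therefore the preimages of the old blocks, and the order is unchanged.

The conditional expectation of $u_{s+D}$, given the whole past at time $s$, depends only on the state of $G'$ at $s$ and the plans chosen at $s$. Use it as the stage utility of $G'$. Theorems 1 and 2, followed by optimization over the first $D$ plans, give the stated profile.

For the upper bounds, times $t\le D$ need only boundedly many labels. For $t>D$, keep $W^i_t$ and the label in $G'$ at time $t-D$. The alphabets of $G'$ are bounded in terms of $G$, $q$ and $D$. Given the state of $G'$ at $t-D$, the trajectory $X_{t-D+1:t}$ is independent of the earlier history and of its regeneration. So (2) holds conditionally on that state and trajectory. Averaging gives (2) conditionally on $X_t$.

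(b) In Lemma 3, hold each state of the chains for $D+1$ steps. Let agents announce their latest available observations, and check the constraints using the last step of each holding period. At that step the announcements are current. Hold the final state for at least $D+1$ steps.

The agents then have the same information as in the two lower-bound proofs. The number of rounds is proportional to $t$, so those proofs give the stated bounds. ∎

**Proof of Theorem 6.** At each $\mu$ the maximum is over finitely many choices. The right side defines a contraction on bounded functions, so it has a unique fixed point $V$.

By Theorem 3, its iterates from zero, evaluated at $\mu_1$, are the optimal finite-horizon discounted values. Utilities are bounded, so these converge to the infinite-horizon optimum. Iterating the equation along its maximizers shows that they achieve $V(\mu_1)$. ∎
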